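\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\textsf{On the size of the bound in Meshulam's theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Tung, extending a theorem of Meshulam, showed that relaxed
projections onto finitely many polyhedra generate bounded sequences if the
relaxation parameters stay away from $2$. We ask whether the bound can be made
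independent of angles, and how fast it must then grow with the number $m$ of
hyperplanes involved.

We consider collections of hyperplanes in $\RR^d$ that admit a smooth
\emph{anchor}. This extends a planar condition of B\'ar\'any, Goodman, and
Pollack, and it holds for the equations of polynomial fitting. For such
collections we prove the angle-free bound $O(m^{2^d-2})$, and for planes in
$\RR^3$ the bound $O(m^2)$. Fitting $t^d$ at $m$ suitable nodes shows that the
order $m^2$ is optimal in $\RR^3$, and that for $d\geq4$ the exponent must be at
least $2^{d-4}$.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\text{$X=\RR^d$ with $d\geq2$, \quad $S$ is its unit sphere, \quad and
$\lambda\in\left]0,2\right[$.}
\end{equation}
For a collection $\mathcal C$ of nonempty closed convex sets, let
$\mathcal R_{\mathcal C}$ consist of the operators $(1-\kappa)\Id+\kappa P_C$
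with $C\in\mathcal C$ and $\kappa\in[0,\lambda]$. Set
\begin{equation}
\mu(\mathcal C):=\sup\big\{\|R_1\cdots R_n0\| \;\big|\; n\geq1,\
R_1,\dots,R_n\in\mathcal R_{\mathcal C}\big\}.
\end{equation}
By nonexpansiveness, $\mu(\mathcal C)$ is the least constant such that
$\|x_n\|\leq\|x_0\|+\mu(\mathcal C)$ along every sequence $x_{n+1}=R_nx_n$ with
$R_n\in\mathcal R_{\mathcal C}$. It is finite exactly when all these sequences
are bounded, since products $T$ with large $\|T0\|$ can be concatenated.

The following result \cite[Theorem~3.2]{BT}, which holds also in Hilbert space,
extends work of Aharoni, Duchet, and Wajnryb \cite{ADW} and of Meshulam
\cite{Meshulam}.

\begin{fact}[Bauschke--Tung]\label{f:BT}
If $\mathcal C$ is a finite collection of nonempty polyhedra, then
$\mu(\mathcal C)<+\infty$.
\end{fact}

For affine subspaces, an explicit constant is given in \cite[Theorem~4.3]{BT2}
and is carried over to other schemes in \cite{RC}. It involves a regularity
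constant that blows up when two hyperplanes become nearly parallel. In the plane
much more is true. B\'ar\'any, Goodman, and Pollack \cite[Theorem~1]{BGP} proved
boundedness of projections onto any collection of pairwise nonparallel lines
whose crossing points form a bounded set. Neither the angles nor the number of
lines matter there. They also treat certain collections of lines in higher
dimensions.

We study how much of this survives for hyperplanes. Call a map $w\colon S\to X$
an \emph{anchor} of a collection $\HH$ of hyperplanes if
\begin{equation}
w(v)\in H\quad\text{whenever $H\in\HH$ and $v\in S$ is parallel to $H$.}
\end{equation}
In the plane, having a Lipschitz anchor is equivalent to the hypothesis of
\cite[Theorem~1]{BGP}: both say that the offset of a line is a Lipschitz
function of its unit normal.

Our model comes from polynomial fitting. Identify $x\in X$ with the polynomial
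$x(t)=x_0+x_1t+\dots+x_{d-1}t^{d-1}$, and set
\begin{equation}
H_t:=\{x\in X\mid x(t)=t^d\},\qquad
\mathcal V_d(E):=\{H_t\}_{t\in E}\quad\text{for } E\subseteq[-1,1].
\end{equation}
Every nonempty intersection of these hyperplanes contains a point
$t^d-\prod_{i=1}^d(t-t_i)$, of norm at most $2^d$. Projections can travel much
farther.

\begin{theorem}[main result]\label{t:main}
Let $\HH$ be a possibly infinite collection of hyperplanes with an anchor $w$.
The following hold for all $m\geq1$, with $C$ depending only on $d,\lambda,w$,
and $c>0$ depending only on $d$.
\begin{itemize}
\item[\rm(i)] Suppose that $w$ is $C^\infty$. If $\mathcal C$ consists of
nonempty polyhedra defined by halfspaces whose boundaries are among $m$ given
members of $\HH$, then $\mu(\mathcal C)\leq Cm^{2^d-2}$.
\item[\rm(ii)] Suppose that $w$ is Lipschitz, and let $\mathcal A\subseteq\HH$
have $m$ members. Then $\mu(\mathcal A)\leq C$ if $d=2$, and
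$\mu(\mathcal A)\leq Cm^2$ if $d=3$.
\item[\rm(iii)] The collection $\mathcal V_d([-1,1])$ has a $C^\infty$ anchor.
If $d\geq3$, then some set $E$ of $m$ nodes satisfies
$\mu(\mathcal V_d(E))\geq c\,m^{\max\{2,\,2^{d-4}\}}$.
\end{itemize}
\end{theorem}

For smoothly anchored collections, the picture is thus as follows:
\begin{itemize}
\item The bound in Fact~\ref{f:BT} can be made free of angles and polynomial
in $m$.
\item For hyperplanes, the optimal exponent is $0$ in $\RR^2$ and $2$
in $\RR^3$.
\item For $d\geq4$, the optimal exponent lies between $2^d/16$ and $2^d$. We do
not determine its exact value.
\end{itemize}

We borrow one idea from Kirchheim, Kopeck\'a, and M\"uller \cite{KKM1,KKM2}: to
use Whitney's theorem to build a function whose gradient is tangent to given
subspaces, with constants free of angles. They use such functions to bound the
diameter of an orbit in terms of the sum of its squared steps. For inconsistent
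systems that sum may be infinite, and we have to prescribe nonzero normal
derivatives. Our lower bound in high dimensions imitates Fourier--Motzkin
elimination \cite[Section~12.2]{Schrijver}.

Section~\ref{s:aux} collects tools. Parts (i), (ii), and (iii) are proved in
Sections~\ref{s:poly}, \ref{s:three}, and \ref{s:lower}, and two limiting
examples follow in Section~\ref{s:ex}. We write $A\lesssim B$ if $A\leq CB$ with
$C$ as in Theorem~\ref{t:main}. A \emph{flat} of $\HH$ is a nonempty
intersection of members of $\HH$. For an affine subspace $F$, we let $\Pi_F$ be
the projector onto $F-F$, and $Q_F:=\Id-\Pi_F$.

\section{Auxiliary results}\label{s:aux}

If $a\in F$ and $R=(1-\kappa)\Id+\kappa P_F$, then
\begin{equation}\label{e:dual}
\scal{y}{Rx}=\scal{y-\kappa Q_Fy}{x}+\kappa\scal{Q_Fy}{a}.
\end{equation}

\begin{fact}\label{f:flats}
If $T$ is a product of projectors onto flats of $\HH$, then
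$\|T0\|\leq\mu(\HH)$.
\end{fact}
\begin{proof}
The projector onto a hyperplane is a limit of powers of a relaxed projector. The
projector onto a flat is a limit of cyclic products of projectors onto
hyperplanes \cite{Halperin}.
\end{proof}

With an anchor $w$ we associate the $1$-form
\begin{equation}
\alpha:=\scal{w(v)}{dv}\quad\text{on } S.
\end{equation}
Let $V(z,z')\in S$ be the normalization of the polynomial
$(t-z)(t-z')t^{d-3}$, where $d\geq3$.

\begin{lemma}\label{l:anchor}
$\mathcal V_d([-1,1])$ has a $C^\infty$ anchor. If $d\geq3$, it can be chosen so
that the pullback $V^*d\alpha$ is nonzero at all $(z,z')$ near $(0,0)$ with
$z\neq z'$.
\end{lemma}
\begin{proof}
Given $\bar v\in S$, take an open complex disc containing $[-1,1]$ with no root
of $\bar v$ on its boundary. For $v$ near $\bar v$, the monic factor of $v$
formed from the roots in this disc depends smoothly on $v$. The remainder of
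$t^d$ modulo this factor is a local anchor. Convex combinations of anchors are
anchors, so a partition of unity gives a global one.

Near $v=t^{d-1}$ we may use $w(v)=t^d-t\,v(t)/v_{d-1}$. If $v$ is proportional
to $(t^2+q_1t+q_0)t^{d-3}$, then $w=-(q_1t^2+q_0t)t^{d-3}$. On this surface,
$d\alpha=\sum_idw_i\wedge dv_i$ equals $-dq_0\wedge dq_1$ at $q=0$. Finally,
$(z,z')\mapsto(zz',-z-z')$ has nonzero Jacobian for $z\neq z'$.
\end{proof}

For the next result, see \cite[Chapter~VI]{Stein}. The \emph{jet} of a function
at a point is its first-order Taylor polynomial there.

\begin{fact}[Whitney]\label{f:W}
Let $Z\subseteq X$ be nonempty and closed.
\begin{itemize}
\item[\rm(a)] Let $(J_x)_{x\in Z}$ be affine functions with
$|J_x(x)-J_{x'}(x)|\leq K\|x-x'\|^2$ and
$\|\nabla J_x-\nabla J_{x'}\|\leq K\|x-x'\|$. Then they are the jets of some
$g\in C^1(X)$ with $\Lip\nabla g\lesssim K$.
\item[\rm(b)] There is a smooth partition of unity $(\chi_\nu)$ on
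$X\smallsetminus Z$ such that $\chi_\nu$ is supported in a ball
$B(x_\nu,s_\nu)$ with $s_\nu=\dist(x_\nu,Z)/10$, the balls $B(x_\nu,4s_\nu)$
have bounded overlap, and $\|\nabla^j\chi_\nu\|\lesssim s_\nu^{-j}$ for
$j\leq3$.
\end{itemize}
\end{fact}

\section{An angle-free bound for polyhedral sets}\label{s:poly}

In this section, the anchor is $C^\infty$. We extend it so that
\begin{equation}
\text{$w\colon X\to X$ is $C^\infty$ with compact support, and $w(0)=0$.}
\end{equation}
A vector field $Y$ is \emph{tangent} to a collection $\FF$ of linear subspaces
if $Y(F)\subseteq F$ for all $F\in\FF$. We shall make $w-\nabla g$ tangent to
$m$ given linear hyperplanes, working upwards in dimension.

\subsection*{Derived subspaces}

Let $\FF$ consist of $N$ linear subspaces of a common dimension $k\geq1$. For
each ordered pair $(F,F')$ in $\FF$, including $F=F'$, choose an orthonormal
basis $(e_l)$ of $F$ such that
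\begin{equation}
(\forall x\in F)\quad \dist(x,F')^2=\sum_{l=1}^k\sigma_l^2\scal{x}{e_l}^2,
\qquad \sigma_1\geq\dots\geq\sigma_k\geq0.
\end{equation}
Let $\FF^\sharp$ consist of all the resulting subspaces $F\cap e_l^\perp$. There
are at most $dN^2$ of them. Let $Z$ be their union.

\begin{lemma}\label{l:derived}
Let $Y$ be $K$-Lipschitz and tangent to $\FF^\sharp$. For $F,F'\in\FF$ and
$x\in F$,
\begin{align}
\|\Pi_F-\Pi_{F'}\|\dist(x,Z)&\leq\dist(x,F'),\label{e:d1}\\
\|(\Pi_F-\Pi_{F'})Y(x)\|&\leq2K\dist(x,F'),\label{e:d2}\\
\|Q_FY(x)\|&\leq3K\dist(x,Z).\label{e:d3}
\end{align}
\end{lemma}
\begin{proof}
The dimensions agree, so $\|\Pi_F-\Pi_{F'}\|=\|\Pi_{F'}Q_F\|=\sigma_1$. Since
$\dist(x,Z)\leq|\scal{x}{e_1}|$, we get \eqref{e:d1}.

Comparing $x$ with its projection onto $F\cap e_l^\perp$ shows that
$|\scal{Y(x)}{e_l}|$ and $\|Q_FY(x)\|$ are both at most $K|\scal{x}{e_l}|$. Now
\eqref{e:d2} follows from $\Pi_F-\Pi_{F'}=Q_{F'}\Pi_F-\Pi_{F'}Q_F$.

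Finally, let $z\in Z$ be nearest to $x$. Some $F'\in\FF$ contains both $z$ and
$Y(z)$. Hence $\|Q_{F'}Y(x)\|\leq K\|x-z\|$, and \eqref{e:d2} gives
\eqref{e:d3}.
\end{proof}

\begin{lemma}\label{l:step}
Suppose that $w-\nabla g$ is tangent to $\FF^\sharp$ and $\Lip\nabla g\leq K$,
where $K\geq1$. Then there is $\tilde g$, with the same jet at $0$ as $g$, such
that $w-\nabla\tilde g$ is tangent to $\FF$ and
$\Lip\nabla\tilde g\lesssim N^2K$.
\end{lemma}
\begin{proof}
\emph{Step 1: localization.}
Take $(\chi_\nu)$ from Fact~\ref{f:W}(b). Off $Z$, replace $g$ by
$\sum_\nu\chi_\nu J_\nu$, where $J_\nu$ is the jet of $g$ at $x_\nu$. On
overlapping balls these jets differ by $O(Ks_\nu^2)$, and their gradients by
$O(Ks_\nu)$. So the jets on $Z$ are unchanged, and $Y:=w-\nabla g$ now satisfies
\[
\Lip Y\lesssim K,\qquad \|\nabla^2Y\|\lesssim K/\dist(\cdot,Z).
\]
(The second bound holds for $w$ because $0\in Z$ and $w$ has compact support.)

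It suffices to find, for each $\nu$, a function $g_\nu$ supported in
$B(x_\nu,4s_\nu)$ with
\begin{equation}\label{e:local}
\Lip\nabla g_\nu\lesssim N^2K
\quad\text{and}\quad
Q_F\nabla g_\nu=\chi_\nu Q_FY\ \text{ on every } F\in\FF.
\end{equation}
Indeed, by bounded overlap, $\sum_\nu g_\nu$ has an $O(N^2K)$-Lipschitz gradient
and zero jets on $Z$. Also $Q_FY=0$ on $F\cap Z$ by \eqref{e:d3}. Thus
$\tilde g:=g+\sum_\nu g_\nu$ works.

Translate and rescale so that $B(x_\nu,s_\nu)$ is the unit ball $B$ and $K=1$.
The members of $\FF$ are now affine subspaces, and we keep only those that meet
$4B$. Set
\[
W_F:=\chi_\nu Q_FY,\qquad
r(F,F'):=\|\Pi_F-\Pi_{F'}\|+\|P_F0-P_{F'}0\|.
\]
Then $\|P_Fx-P_{F'}x\|\leq r(F,F')(1+\|x\|)$. Lemma~\ref{l:derived} yields
\begin{equation}\label{e:data}
\|W_F\|_{C^2}\lesssim1,\qquad
\|W_F-W_{F'}\|_{C^1}\lesssim r(F,F')\lesssim\dist(x,F')
\quad\text{for } x\in F\cap4B.
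\end{equation}

\emph{Step 2: one function for each subspace.}
Take a minimum spanning forest of the graph whose edges are the pairs with
$r\leq1/(2N)$, weighted by $r$. Any such pair $F,F'$ is joined in the forest by
a path whose edges have length at most $r(F,F')$. Choose a root in each tree.
Writing $F^-$ for the parent of $F$, define
\begin{equation}\label{e:G}
G_F(x):=G_{F^-}(P_Fx)+\scal{W_F(P_Fx)}{x-P_Fx},
\end{equation}
where the first term is omitted for a root. Then $Q_F\nabla G_F=W_F$ on $F$.

Let $F=F_0,F_1,\dots,F_n$ be the path to the root. Its edge lengths $r_j$ have
sum at most $1/2$. With $\xi_{-1}:=x$ and $\xi_j:=P_{F_j}\xi_{j-1}$, we have
\[
G_F(x)=\sum_{j=0}^n\scal{W_{F_j}(\xi_j)}{\xi_{j-1}-\xi_j}.
\]
Each $\xi_j$ is an affine nonexpansive function of $x$. For $j\geq1$, the
difference $\xi_{j-1}-\xi_j$ is $r_j$-Lipschitz in $x$ and has norm at most
$r_j(1+\|\xi_{j-1}\|)$. Hence $1+\|\xi_j\|$ stays within a factor $2$ of
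$1+\|\xi_0\|$. It follows that $\|G_F\|_{C^2}\lesssim1$ on any fixed ball, and
that $G_F$ vanishes near each point of $F\smallsetminus3B$.

\emph{Step 3: gluing.}
If we replace $P_F$ and $W_F$ on the right side of \eqref{e:G} by $P_{F^-}$ and
$W_{F^-}$, we obtain $G_{F^-}(x)$. So \eqref{e:data} gives
$\|\nabla(G_F-G_{F^-})\|\lesssim r(F,F^-)$ on any fixed ball. Moreover,
$G_F-G_{F^-}$ vanishes on $F$.

Let $r:=r(F,F')\leq1/(2N)$ and $x\in F\cap4B$. The path from $F$ to $F'$ has
length at most $Nr$, and all its members pass within $O(Nr)$ of $x$. Summing over
its edges,
\[
|G_F(x)-G_{F'}(x)|\lesssim(Nr)^2,\qquad
\|\nabla G_F(x)-\nabla G_{F'}(x)\|\lesssim Nr.
\]
These bounds are trivial when $r>1/(2N)$. By \eqref{e:data},
$r\lesssim\|x-x'\|$ for all $x'\in F'$. Therefore the jets of $G_F$ on the sets
$F\cap4B$, together with the zero jets outside the interior of $4B$, satisfy the
hypothesis of Fact~\ref{f:W}(a) with constant $O(N^2)$. The extension satisfies
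\eqref{e:local}.
\end{proof}

\subsection*{An invariant convex set}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Let $\mathcal A$ consist of the $m$ given hyperplanes, let $\FF_1$ consist of
the parallel linear subspaces, and set $\FF_{k+1}:=\FF_k^\sharp$. Then
$|\FF_k|\lesssim m^{2^{k-1}}$, and $w$ is tangent to $\FF_d=\{\{0\}\}$. Start
from $g=0$ and apply Lemma~\ref{l:step} to $\FF_{d-1},\dots,\FF_1$. We obtain
$g$, with zero jet at $0$, such that $w-\nabla g$ is tangent to $\FF_1$ and
\[
\Lip\nabla g\lesssim K:=m^{2+4+\dots+2^{d-1}}=m^{2^d-2}.
\]
Now replace $g$ by the positively homogeneous extension of $g|_S$. Its gradient
is $O(K)$ and is $O(K)$-Lipschitz on $S$. Derivatives tangent to $S$ are
unchanged, so $\nabla g$ is an anchor of $\mathcal A$.

Let $\Lambda$ be a large constant multiple of $K$, and set
\[
h:=\Lambda\|\cdot\|+g,\qquad
D:=\{x\in X\mid(\forall v\in X)\ \scal{v}{x}\leq h(v)\}.
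\]
This closed convex set contains $0$ and has radius $O(K)$. Let $F$ be a flat of
$\mathcal A$ and $R:=(1-\lambda)\Id+\lambda P_F$. We claim that
$R(D)\subseteq D$.

Assume first that $\dim F\geq1$. Write $v=v_0+n$ with $n=Q_Fv$. By continuity we
may assume $v_0\neq0$, and then $a:=\nabla g(v_0)\in F$. For $|\tau|\leq1$,
\[
e(\tau):=g(v_0+\tau n)-g(v_0)-\tau\scal{a}{n}
\quad\text{satisfies}\quad |e(\tau)|\lesssim K\|n\|^2/\|v\|.
\]
For $x\in D$, identity \eqref{e:dual} gives
\begin{align*}
h(v)-\scal{v}{Rx}
&\geq\Lambda\big(\|v\|-\|v_0+(1-\lambda)n\|\big)+e(1)-e(1-\lambda)\\
&\geq\big(\tfrac12\Lambda\lambda(2-\lambda)-O(K)\big)\|n\|^2/\|v\|\geq0.
\end{align*}
By convexity, $D$ is also invariant for all parameters in $[0,\lambda]$. In
particular, $\mu(\mathcal A)\lesssim K$. If $F=\{a\}$, then $\|a\|\lesssim K$ by
Fact~\ref{f:flats}. The bound on $e$ therefore holds with $v_0=0$, and the claim
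follows after enlarging $\Lambda$ by a constant factor.

We finish with the reduction used in \cite{BT}. For $C\in\mathcal C$ and
$x\notin C$, we have $P_Cx=P_Fx$, where $F$ is the flat cut out by the
constraints active at $P_Cx$. Hence $D$ is invariant under
$\mathcal R_{\mathcal C}$.
\end{proof}

\section{The quadratic bound in three dimensions}\label{s:three}

In this section, the anchor is Lipschitz and
\begin{equation}
\text{$\mathcal A$ consists of the hyperplanes $\scal{u_i}{x}=p_i$, where
$u_i\in S$ and $1\leq i\leq m$.}
\end{equation}
Because there is an anchor, no two of them are parallel and $|p_i|\lesssim1$.
Set $r_i:=\scal{u_i}{\cdot}$ and $r_0:=1$.

A \emph{track} is a path on $S$ made of finitely many labelled great-circle
arcs. Any arc may carry the label $0$. An arc may carry the label $i\geq1$ if
its great circle passes through $u_i$. The cost of an arc with label $i$ is
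$\int|r_i|\,ds$, and costs add along a track.

\begin{lemma}\label{l:track}
If $d=3$, every track $\Gamma$ satisfies
$(\diam\Gamma)^2\lesssim m^2\cost\Gamma$.
\end{lemma}
\begin{proof}
Passing to a subtrack, we may assume that $0<L:=\diam\Gamma\leq1$. The smallest
spherical cap $D$ containing $\Gamma$ is convex, and $\Gamma$ touches its
boundary at two points $a,b$ with $\|a-b\|\geq L/2$. Set $e:=(b-a)/\|b-a\|$ and
$\varepsilon:=c_0L/m^2$, where $c_0$ is a small absolute constant.

The circles $r_i=0$ cross in at most $m^2$ points. Put a cap of radius
$\varepsilon$ around each. Take the part of $\Gamma$ between $a$ and $b$. For
each small cap in turn, replace the portion between the first and last visit by
a geodesic. Then erase loops. We obtain a simple path $\gamma\subseteq D$ from
$a$ to $b$. It consists of inserted arcs of total length $O(m^2\varepsilon)$ and
of pieces of $\Gamma$ outside the small open caps.

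For $i\geq1$, let $U_i$ be the set of points of $S$ where $|r_i|<\varepsilon$
and $i$ is the least index minimizing $|r_i|$. Define
$\omega:=\scal{e}{u_i}\,dr_i$ on $U_i$, and $\omega:=0$ elsewhere. We claim
that, on a retained piece with label $j$,
\begin{equation}\label{e:omega}
|\scal{e}{dv}-\omega|\lesssim\varepsilon^{-1}|r_j|\,ds.
\end{equation}
This is clear where $|r_j|\geq\varepsilon$. Otherwise the point $v$ lies in some
$U_i$, with $|r_i|\leq|r_j|$. If $i\neq j$, then $v$ is at distance
$\gtrsim\varepsilon$ from the line $u_i^\perp\cap u_j^\perp$, so
$u_j=\pm u_i+O(|r_j|/\varepsilon)$. The unit tangent of the piece is
$\pm u_j+O(|r_j|)$, hence $\pm u_i+O(|r_j|/\varepsilon)$. This proves
\eqref{e:omega}.

Next, we have
$\int_{\gamma\cap U_i}dr_i=\int_{-\varepsilon}^{\varepsilon}n_i(\tau)\,d\tau$,
where $n_i(\tau)$ is the signed number of crossings of $\gamma$ with
$D\cap U_i\cap\{r_i=\tau\}$. This set is a union of $O(m)$ arcs and points,
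because the circles $r_j=\pm\tau$ with $j\neq i$, and $\partial D$, cut the
circle $r_i=\tau$ in $O(m)$ points. Closing $\gamma$ by an arc outside $D$ gives
a Jordan curve. For almost every $\tau$, the signs of the crossings therefore
alternate along each of these arcs, and $|n_i(\tau)|\lesssim m$. Thus
$|\int_\gamma\omega|\lesssim m^2\varepsilon$. Altogether,
\[
L/2\leq\int_\gamma\scal{e}{dv}\lesssim
m^2\varepsilon+\varepsilon^{-1}\cost\Gamma.
\]
For small $c_0$, the first term on the right is absorbed by the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Set $K:=m^2$ if $d=3$, and $K:=1$ if $d=2$. We first show that every track
satisfies
\begin{equation}\label{e:alpha}
\Big|\int_\Gamma\alpha\Big|\lesssim K(1+\cost\Gamma).
\end{equation}
If $d=2$, replace $w$ by its even part, which is still an anchor. Then $\alpha$
has integral $0$ around the circle, and \eqref{e:alpha} follows.

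If $d=3$, close $\Gamma$ by an arc with label $0$. The result is a closed walk
in a finite graph on $S$. It splits into simple closed tracks and edges
traversed back and forth. Each simple closed track $\Gamma'$ bounds a region of
area $O((\diam\Gamma')^2)$. Since $\alpha$ is Lipschitz, Stokes' theorem and
Lemma~\ref{l:track} give $|\int_{\Gamma'}\alpha|\lesssim m^2\cost\Gamma'$.
Summing proves \eqref{e:alpha}.

Now let $T=R_1\cdots R_n$, where $R_j$ has index $i_j$ and parameter
$\kappa_j\in[0,\lambda]$. For $y_0\in S$, set
$y_j:=y_{j-1}-\kappa_jr_{i_j}(y_{j-1})u_{i_j}$. Write $y_j=\rho_jv_j$ with
$\rho_j=\|y_j\|$ and $v_j\in S$, taking $v_j:=v_{j-1}$ if $y_j=0$. Put
\[
a_j:=\kappa_jr_{i_j}(v_{j-1}),\qquad b_j:=\kappa_jr_{i_j}(v_{j-1})^2.
\]
Then $\rho_j^2=\rho_{j-1}^2(1-(2-\kappa_j)b_j)$. Together with \eqref{e:dual},
this gives
\begin{equation}\label{e:sum}
\sum_j\rho_{j-1}b_j\leq\frac{2}{2-\lambda},\qquad
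\scal{y_0}{T0}=\sum_j\rho_{j-1}a_jp_{i_j}.
\end{equation}
We discard the indices with $\rho_{j-1}=0$, and join $v_{j-1}$ to $v_j$ by a
shortest arc. Its length is $O(|a_j|)$. We claim that, suitably labelled, it has
cost $O(b_j)$ and carries the integral $\int\alpha=-a_jp_{i_j}+O(b_j)$.

If $|r_{i_j}(v_{j-1})|>1/4$, then $|a_j|\leq4b_j$ and the label $0$ works.
Otherwise use the label $i_j$. Along the arc,
$|r_{i_j}|\lesssim|r_{i_j}(v_{j-1})|$, which bounds the cost. The integral is
computed from $a_j^2\leq2b_j$ and
\[
v_j-v_{j-1}=-a_ju_{i_j}+O(b_j),\qquad
\scal{w(v_{j-1})}{u_{i_j}}=p_{i_j}+O(|r_{i_j}(v_{j-1})|).
\]

By \eqref{e:alpha}, we have
$|\sum_{j\leq k}a_jp_{i_j}|\lesssim K(1+\sum_{j\leq k}b_j)$ for all $k$. Since
$(\rho_j)$ decreases from $1$, summation by parts and \eqref{e:sum} yield
\[
|\scal{y_0}{T0}|\lesssim K\Big(1+\sum_j\rho_{j-1}b_j\Big)\lesssim K.\qedhere
\]
\end{proof}

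\section{Lower bounds}\label{s:lower}

In this section,
\begin{equation}
\text{$d\geq3$, and $w$ is the anchor of $\mathcal V_d([-1,1])$ from
Lemma~\ref{l:anchor}.}
\end{equation}
Since $\mu$ grows with the collection, it suffices to prove
Theorem~\ref{t:main}(iii) for large $m$ and with at most $m$ nodes.

\subsection{Closed chains}

A \emph{closed chain} consists of flats $F_1,\dots,F_k$ and unit vectors
$v_0,v_1,\dots,v_k=v_0$ such that $\Pi_{F_j}v_{j-1}$ is a positive multiple of
$v_j$. Let $\Gamma$ be the geodesic polygon through these vectors, let $L$ be
its length, and set $\Sigma:=\sum_j\|v_j-v_{j-1}\|^2$.

\begin{lemma}\label{l:chain}
The product $T:=P_{F_1}\cdots P_{F_k}$ satisfies
$\scal{v_0}{Tx}=\rho\scal{v_0}{x}+b$, where
\[
0<\rho\leq1,\qquad 1-\rho\leq\Sigma,\qquad
b=-\oint_\Gamma\alpha+O((1+L)\Sigma).
\]
If $\Sigma>0$, then $\sup_n\|T^n0\|\geq|b|/\Sigma$.
\end{lemma}
\begin{proof}
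Set $c_j:=\scal{v_{j-1}}{v_j}=1-\frac12\|v_j-v_{j-1}\|^2$ and
$\rho_j:=c_1\cdots c_j\geq1-\Sigma/2$. Apply \eqref{e:dual} repeatedly with
$a=w(v_j)\in F_j$. This gives $\rho=\rho_k$ and
\[
b=\sum_j\rho_{j-1}\scal{w(v_j)}{v_{j-1}-c_jv_j}.
\]
Replacing $\rho_{j-1}$ and $c_j$ by $1$, and the sum by the integral, causes an
error $O((1+L)\Sigma)$. Finally, $\scal{v_0}{T^n0}=b(1+\rho+\dots+\rho^{n-1})$.
\end{proof}

\subsection{The exponent two}\label{ss:two}

We first take $d=3$. Fix small numbers $0<s_0<s_1<t_0<t_1$. By
Lemma~\ref{l:anchor}, the integral of $\alpha$ around the $V$-image of the
rectangle $[s_0,s_1]\times[t_0,t_1]$ is some $\gamma\neq0$. We go around this
rectangle in $O(n^2)$ steps of size $O(n^{-2})$, using only $O(n)$ nodes.

Set $\varepsilon:=n^{-2}$. Let $E$ consist of
\begin{itemize}
\item the \emph{coarse} nodes, which divide $[s_0,s_1]$ and $[t_0,t_1]$ into $n$
equal parts each;
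\item the \emph{fine} nodes $s_i+j\varepsilon$ and $t_i+j\varepsilon$, where
$i\in\{0,1\}$ and $|j|\leq2n$.
\end{itemize}

Let $q$ be the monic quadratic with roots $(s,t)$ near the rectangle, and let
$s'=s\pm\varepsilon$. Projecting $q$ onto the linear subspace parallel to
$H_{s'}$ gives $q-q(s')u/\|u\|^2$, where $u=(1,s',s'^2)$. One root becomes $s'$.
The other becomes
\[
t\mp\varepsilon\,u(t)/\|u\|^2+O(\varepsilon^2).
\]
The factor $u(t)/\|u\|^2$ is close to $1$. So, for large $n$, the second root
moves opposite to the first, by an amount between $\varepsilon/2$ and
$2\varepsilon$.

Let $t,t'$ be adjacent coarse nodes. We pass from $V(s_i,t)$ to $V(s_i,t')$ in
two phases. First, we use single planes at successive fine nodes near $s_i$,
until the second root is within $2\varepsilon$ of $t'$. This takes at most $2n$
steps. Second, we use the lines $H_s\cap H_{t'}$, letting $s$ run from the
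current fine node back to $s_i$. Every step has size $O(\varepsilon)$.

The same procedure works with the two roots interchanged. Going along all four
sides, we obtain a closed chain with $L=O(1)$ and $\Sigma=O(n^{-2})$. Its
polygon converges uniformly to the image of the boundary of the rectangle. As
the lengths are bounded, $\oint_\Gamma\alpha\to\gamma$. Lemma~\ref{l:chain} and
Fact~\ref{f:flats} now give
\[
\mu(\mathcal V_3(E))\gtrsim n^2\gtrsim|E|^2.
\]

For $d>3$, multiplication by $t^{d-3}$ maps $\RR^3$ isometrically onto a
subspace $X_0$ of $\RR^d$. For $t\neq0$, it takes the plane with node $t$ to
$H_t\cap X_0$. Adjoin $d-3$ distinct nodes tending to $0$ to each flat used
above. Taking divided differences at these nodes shows that the new flats
converge to the copies in $X_0$ of the old ones. Every fixed product of
projectors therefore converges too. So the lower bound $cm^2$ holds for all
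$d\geq3$.

\subsection{The exponent $2^{d-4}$}

Now let $d\geq4$ and $n:=d-2$. We imitate the projectors onto about
$m^{2^{d-3}}$ lines while using only $m$ nodes.

\subsubsection*{Elimination}

Identify $y\in\RR^{n+1}$ with the polynomial $y_0+y_1\tau+\dots+y_n\tau^n$. A
functional has \emph{level} $k$ if it has the form
$f(y)=y_k+\sum_{j>k}f_jy_j$; we put $f_k:=1$. Evaluation at a point has level
$0$. Two functionals $f,f'$ of level $k$ with $f_{k+1}\neq f'_{k+1}$ produce the
functional
\begin{equation}\label{e:FM}
f'':=\frac{f'-f}{f'_{k+1}-f_{k+1}}
\end{equation}
of level $k+1$. Apply this rule along a complete binary tree of height
$k\leq n-1$ whose leaves are evaluations at $2^k$ variable points. Let $A_k$ be
the coefficient of $y_{k+1}$ in the result.

\begin{lemma}\label{l:FM}
Let $p:=2^{n-1}$, let $q\geq2$ be an integer, and set $N:=q^p-1$. There are a
set $\mathcal T\subseteq\RR$ of at most $pq$ points, a number $\varepsilon>0$,
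and numbers $\beta_0,\dots,\beta_N$ with
$\varepsilon/2\leq\beta_j-\beta_{j-1}\leq2\varepsilon$, such that each
functional $y_{n-1}+\beta_jy_n$ arises by \eqref{e:FM} from evaluations at
points of $\mathcal T$.
\end{lemma}
\begin{proof}
We claim that the functional at height $k$ is well defined and rational in the
leaves, and that adding $c$ to all leaves composes it with
$y\mapsto y(\cdot+c)$. This is clear for $k=0$. If it holds for $k$, then the
shift adds $(k+1)c$ to $A_k$. So $A_k$ is not constant, and the next denominator
in \eqref{e:FM} is shift invariant and not identically zero. The claim follows
by induction.

Rule \eqref{e:FM} is symmetric in $f$ and $f'$. Hence $A:=A_{n-1}$ is invariant
under the automorphisms of the tree, which act transitively on the $p$ leaves.
Since $A$ is not constant, none of its partial derivatives vanishes identically.
Choose $\tau^*\in\RR^p$ at which all of them, and all denominators, are nonzero.
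Let leaf $i\in\{0,\dots,p-1\}$ take the values
\[
\tau_i^*+\varepsilon aq^i/\partial_iA(\tau^*),\qquad a\in\{0,\dots,q-1\}.
\]
Expanding $j\in\{0,\dots,N\}$ in base $q$, we obtain values
$\beta_j=A(\tau^*)+\varepsilon j+O_q(\varepsilon^2)$. Take $\varepsilon$ small.
\end{proof}

\subsubsection*{Imitating elimination by projections}

Fix these data, and fix a small $z_0>0$ with $V^*d\alpha\neq0$ at $(z_0,0)$. We
use the nodes $h\mathcal T$, where $h\to0^+$, and work inside $H_z$, where
$z=z(h)\to z_0$. All $o(\cdot)$ terms refer to this limit. They, and the terms
$O(h)$ and $O(h^2)$ below, may depend on the fixed data.

Parametrize $H_z$ by polynomials $r$ of degree at most $n$ via
\[
t^d-x(t)=(t-z)\big(t^{n+1}-r(t)\big).
\]
Distances in $H_z$ come from the norm $\|(t-z)r\|$. Gram--Schmidt, applied to
$t^n,\dots,t,1$, gives an orthonormal basis
$e_j=c_jt^j+(\text{higher powers})$ with $c_j>0$ continuous in $z$. Introduce
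coordinates $y$ and weights $\theta_j$ by
\[
r=\sum_{j=0}^nh^{n-j}y_je_j/c_j,\qquad \theta_j:=c_j^2h^{2j}.
\]
The squared distance is proportional to $\sum_j(\Delta y_j)^2/\theta_j$. The
flat $H_z\cap H_{h\tau}$ is the zero set of an affine function of $y$ whose
coefficients differ by $O(h)$ from those of $\sum_jy_j\tau^j$.

Below, $\mathbf o$ denotes a quantity of size $o(1)(1+\|y\|)$. Call a functional
$f$ of level $k$ \emph{realizable} if there are products $T=T_h$ of projectors
onto flats $H_z\cap H_{h\tau}$, with $\tau\in\mathcal T$, such that
\begin{equation}\label{e:real}
(Ty)_j=y_j-\frac{\theta_j}{\theta_k}\big(f_jf(y)+\mathbf o\big)
\qquad(k\leq j\leq n),
\end{equation}
and each $(Ty)_j$ with $j\leq k$ is, up to $\mathbf o$, a fixed linear function
of $y_{k+1},\dots,y_n$.

\begin{lemma}\label{l:real}
Every functional of level at most $n-1$ that arises by \eqref{e:FM} from
evaluations at points of $\mathcal T$ is realizable.
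\end{lemma}
\begin{proof}
At level $0$, use a single projector and the formula for projecting onto a
hyperplane in the weighted norm.

Let $T,T'$ realize $f,f'$ at level $k$. Set $\delta:=f'_{k+1}-f_{k+1}$ and
$\eta:=\theta_{k+1}/\theta_k$, so that $\eta\to0$. For fixed $\Lambda>0$,
consider
\[
y^0:=Ty,\qquad y^{i+1}:=TT'y^i\qquad(0\leq i<M:=\lfloor\Lambda/\eta\rfloor).
\]
In one round, the coordinates above $k$ change by $O(\eta)(1+\|y^i\|)$. The
others are reset to fixed linear functions of these, up to $o(1)(1+\|y^i\|)$.
Gronwall's inequality gives $\|y^i\|\leq C_\Lambda(1+\|y\|)$, so the errors
below are uniform in $i$.

By \eqref{e:real}, $f(y^i)=\mathbf o$ and $f'(T'y^i)=\mathbf o$. Since
$f'-f=\delta f''$, and $f''$ involves only coordinates above $k$, we get
\[
f'(y^i)=\delta f''(y^i)+\mathbf o,\qquad
f(T'y^i)=-\delta f''(y^i)+\mathbf o.
\]
Two applications of \eqref{e:real} now yield
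\[
y_j^{i+1}-y_j^i=-\frac{\theta_j}{\theta_{k+1}}\,\eta\,
\big(\delta^2f''_jf''(y^i)+\mathbf o\big)\qquad(j>k).
\]
In particular, $f''(y^{i+1})=(1-\eta\delta^2)f''(y^i)+\eta\,\mathbf o$. Sum over
$i$, and note that $y_j^0-y_j=(\theta_j/\theta_{k+1})\mathbf o$. This gives
\[
y_j^M=y_j-\frac{\theta_j}{\theta_{k+1}}
\Big(\big(1-e^{-\Lambda\delta^2}\big)f''_jf''(y)+\mathbf o\Big)\qquad(j>k).
\]
Letting $\Lambda\to\infty$ sufficiently slowly as $h\to0$, we obtain
\eqref{e:real} for $f''$. The last factor applied is $T$, so the coordinates up
to $k$ are fixed linear functions of $y^M_{k+1},\dots,y^M_n$, up to $\mathbf o$.
These in turn are fixed linear functions of $y_{k+2},\dots,y_n$, up to
$\mathbf o$.
\end{proof}

\subsubsection*{Closing the chain}

Fix distinct numbers $\sigma_1,\dots,\sigma_n$ with sum $0$. Let $\ell(z,\beta)$
be the line cut out by the $d-1$ nodes $z$ and $h(\sigma_i+\beta/n)$. Its
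direction is $V(z,h\beta)+O(h^2)$.

In the coordinates $y$, this line converges to the span of
$\prod_i(\tau-\sigma_i-\beta/n)$, on which $y_{n-1}=-\beta y_n$. Minimizing the
weighted distance shows that its projector is bounded in these coordinates and
acts by
\begin{equation}\label{e:line}
y_{n-1}\mapsto-\beta y_n+\mathbf o,\qquad
y_n\mapsto y_n-\frac{\theta_n}{\theta_{n-1}}
\big(\beta(y_{n-1}+\beta y_n)+\mathbf o\big).
\end{equation}
For $\beta=\beta_j$, the product from Lemma~\ref{l:real} is also bounded and
satisfies \eqref{e:line}.

Set $z_1:=z_0+h\varepsilon\sqrt N$, and consider the closed chain of lines
\[
\ell(z_0,\beta_0),\dots,\ell(z_0,\beta_N),\
\ell(z_1,\beta_N),\dots,\ell(z_1,\beta_0),\ \ell(z_0,\beta_0).
\]
Up to $O(h^2)$, its polygon is the $V$-image of a rectangle with sides of order
$h\varepsilon\sqrt N$ and $h\varepsilon N$. Thus, for small $h$,
\[
L\leq1,\qquad \Sigma\lesssim h^2\varepsilon^2N,\qquad
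\Big|\oint_\Gamma\alpha\Big|\gtrsim h^2\varepsilon^2N^{3/2},
\]
with constants independent of $N$. By Lemma~\ref{l:chain}, projecting once
around the chain (in reverse order) induces an affine map
$\xi\mapsto\rho\xi+b$ of the line $\ell(z_0,\beta_0)$. For large $N$,
\begin{equation}\label{e:return}
1-\rho\lesssim h^2\varepsilon^2N,\qquad |b|\gtrsim h^2\varepsilon^2N^{3/2}.
\end{equation}

Keep the projectors onto the four corner lines, and replace all others by the
products from Lemma~\ref{l:real}. By \eqref{e:line}, this alters the coordinate
$y_n$ at the end of each long side by $o(h^2)$, uniformly for bounded starting
points on the corner line. On a corner line, $y_n$ is comparable to arclength.
Hence $\rho$ and $b$ change by $o(h^2)$, and \eqref{e:return} persists. We still
have $\rho\leq1$ by nonexpansiveness. Iterating the new map therefore leads to
points of norm $\gtrsim\sqrt N$.

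The new product uses a set $E$ of at most $pq+2n+2$ nodes. Choose $q$ as large
as $m$ permits. Fact~\ref{f:flats} gives
\[
\mu(\mathcal V_d(E))\gtrsim\sqrt N\gtrs m^{p/2}=m^{2^{d-4}}.
\]
This completes the proof of Theorem~\ref{t:main}(iii). \qed

\section{Two limiting examples}\label{s:ex}

\subsection{Bounded intersections cannot replace the anchor}

\begin{example}
For every $R\geq1$, there are four planes in $\RR^3$ whose flats all meet the
unit ball, yet for which $\mu\geq R$.
\end{example}
\begin{proof}
Consider the skew lines
$\ell_\pm:=\{(s,\pm\frac14(1-s/R),\pm\frac14)\mid s\in\RR\}$. Their points with
$s\in\{0,\frac12\}$ span a tetrahedron in the unit ball. Take the planes of its
faces. Every flat contains a vertex, and $\ell_\pm$ are flats. Alternating
projections between $\ell_+$ and $\ell_-$ approach the nearest points
$(R,0,\pm\frac14)$. Apply Fact~\ref{f:flats}.
\end{proof}

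\subsection{An anchor cannot replace finiteness}

\begin{example}
There is a sequence of nodes tending to $0$ such that, for the set $E$ of its
terms, projections onto members of $\mathcal V_3(E)$ generate an unbounded
sequence. Nevertheless, every subcollection of $k$ planes has $\mu\leq Ck^2$.
\end{example}
\begin{proof}
The rectangle in Section~\ref{ss:two} can be placed arbitrarily close to the
origin. This gives finite sets $E_j\subseteq\left]0,1/j\right[$ with
$\mu(\mathcal V_3(E_j))\geq j$. Let $E$ be their union. The last assertion is
Theorem~\ref{t:main}(ii).
\end{proof}

Thus, for no fixed $k$ does a uniform bound on all subcollections of $k$ planes
in $\RR^3$ imply a bound on the whole collection.

\end{document}
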